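\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\OO}{\mathcal O}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Uniform-in-time SDE approximations of GANs training\\ near equilibria, cycles and chaotic attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Guo approximated GANs training with learning rate $\eta$ by a stochastic differential equation (SDE), with weak error $O(\eta^2)$ over $O(1/\eta)$ iterations. For smooth losses and nondegenerate noise, we show that the same SDE remains accurate for $e^{c/\eta}$ iterations in the basin of any hyperbolic attractor of the descent--ascent flow. Under a smooth random initialization the error is $O(\eta)$ throughout, and this is sharp on limit cycles. It stays $O(\eta^2)$ if the attractor mixes at a summable polynomial rate, even when it is chaotic. If the flow is dissipative and the basin is dense, the bounds hold for all iterations, and the invariant measures of the training and of the SDE agree up to $O(\eta^2\log(1/\eta))$.
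\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \cite{Goodfellow} is trained by letting a generator and a discriminator play a zero-sum game through a stochastic gradient algorithm (SGA). Such training need not come to rest. Rotation of the parameters is observed in practice \cite{Berard}, and smooth games can have attracting limit cycles \cite{Hsieh,Mourrat}.

Cao and Guo \cite[Theorem 3.1]{CaoGuo} derived an SDE whose weak error after $n$ iterations is at most $C_{\mathcal T}\eta^2$ when $n\eta\le\mathcal T$. They proposed its invariant measure as a description of training in the long run. Their error bound does not justify this step, because $C_{\mathcal T}$ comes from Gronwall's inequality and is not controlled as $\mathcal T\to\infty$. The uniform-in-time versions of this approximation that we know of rely on contraction to a point, which excludes recurrent dynamics.

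\paragraph{Our work.}
We prove long-time error bounds for the SDE of \cite{CaoGuo} without convexity, monotonicity or contraction. We assume smoothness, ellipticity, and that training starts in the basin of a hyperbolic attractor. The attractor may be an equilibrium, a cycle or a chaotic set. Both alternating and simultaneous updates are covered. Specifically,
\begin{itemize}
\item[a)] under a smooth random initialization, the error is $O(\eta^2(1+\min\{n\eta,1/\eta\}))$ for $n\le e^{c/\eta}$, with no mixing assumption;
\item[b)] it is $O(\eta^2)$ over the same range if the attractor mixes at a summable polynomial rate;
\item[c)] on limit cycles the bound in a) is attained up to $n=\eta^{-2}$, so the uniform order in general is exactly one;
\item[d)] for a dissipative flow with a dense basin, the bounds hold for every $n$, and the invariant measures agree up to $O(\eta^2\log(1/\eta))$, or $O(\eta^2)$ in the case b).
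\end{itemize}

\paragraph{Related works.}
Finite-horizon weak approximations of SGAs were established by Li, Tai and E \cite{LiTaiE}, and were developed for games in \cite{CaoGuo,Compagnoni,Thesis}. The closest results to ours are the uniform $O(\eta^2)$ bounds of Feng et al.\ \cite{Feng}, Li and Wang \cite{LiWang}, and Br\'ehier, Dambrine and En-Nebbazi \cite{Brehier}. All three concern minimization under strong convexity. For general objectives, \cite{LiWang} discusses times of order $\log(1/\eta)$. Long-time bounds for discretizations of a fixed SDE \cite{Crisan,Debussche} do not apply here, since our noise vanishes with the step size. Stochastic stability \cite{Kifer} identifies the zero-noise limit of stationary laws near a hyperbolic attractor. The time scale $1/\eta$ in c) is that of phase diffusion \cite{Giacomin}.

We use the Kolmogorov equation as in \cite{TalayTubaro} and the Poisson equation as in \cite{MST}. On a chaotic attractor the derivatives of their solutions are large, so we measure them in anisotropic seminorms. These seminorms, and the Lasota--Yorke inequality of Lemma \ref{lem:LY}, adapt ideas of Gou\"ezel and Liverani \cite{GL} and of Butterley and Liverani \cite{BL}. Dyatlov and Zworski \cite{DZ} used anisotropic spaces for Anosov flows with vanishing viscosity. The additional work here is to control the neutral flow direction without any mixing assumption, and to pass from the diffusion to a chain whose noise is finitely supported.

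\paragraph{Notations.}
\begin{itemize}
\item $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative.
\item Tensors carry the Euclidean norm $|\cdot|$ and inner product. For a linear map, $\|\cdot\|$ is the operator norm. We write $\osc_Vg=\sup_Vg-\inf_Vg$.
\item Positive constants $c,C$ may change from line to line. They never depend on $\eta$ or on time, and $\eta$ is always sufficiently small.
\item $O(\eta^\infty)$ means $O(\eta^N)$ for every $N$.
\end{itemize}

\section{GANs training}

\subsection{SGA for GANs training}
Let $x=(\theta,\omega)\in\R^d$ collect the parameters of the generator and the discriminator. The objective is $\min_\theta\max_\omega\Phi$, where $\Phi$ is the average of finitely many sample losses $\Phi_i$. Let $g_\theta,g_\omega$ be the partial gradients of $\Phi$. Let $g^\B_\theta,g^\B_\omega$ be their estimates on a minibatch $\B$ of $B$ independent samples, with $B$ fixed. The alternating and simultaneous updates are
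\begin{align}
\omega_{n+1}&=\omega_n+\eta g_\omega^{\B}(\theta_n,\omega_n),&
\theta_{n+1}&=\theta_n-\eta g_\theta^{\bar\B}(\theta_n,\omega_{n+1}),\tag{ALT}\label{ALT}\\
\omega_{n+1}&=\omega_n+\eta g_\omega^{\B}(\theta_n,\omega_n),&
\theta_{n+1}&=\theta_n-\eta g_\theta^{\B}(\theta_n,\omega_n).\tag{SML}\label{SML}
\end{align}
Here $\B$ and $\bar\B$ are independent and are redrawn at each iteration. Both updates have the form
\begin{equation}\label{chain}
x_{n+1}=x_n+\eta H(x_n,\xi_n,\eta),
\end{equation}
with $\xi_n$ i.i.d.\ in a finite set. Our upper bounds use only this form.

\subsection{Attractors of the descent--ascent flow}
Put $H_0=H|_{\eta=0}$ and $b_0=\E H_0=(-g_\theta,g_\omega)$. Let $\varphi_t$ be the flow of $b_0$, and let $U_tg=g\circ\varphi_t$.

\begin{definition}
A \emph{hyperbolic attractor} is a compact, invariant, topologically transitive and asymptotically stable set $\Lambda$ of one of two kinds. Either $\Lambda$ is an equilibrium at which all eigenvalues of $\nabla b_0$ have negative real part, and we put $E^u=\{0\}$. Or $b_0\ne0$ on $\Lambda$, and there is a continuous invariant splitting $\R^d=E^u\oplus\R b_0\oplus E^s$ over $\Lambda$ with
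\[
\|\nabla\varphi_t|_{E^s}\|+\|\nabla\varphi_{-t}|_{E^u}\|\le Ce^{-ct},\qquad t\ge0.
\]
The basin of $\Lambda$ is denoted by $\OO$.
\end{definition}

An attractor of the second kind is a limit cycle if $E^u=\{0\}$, and is chaotic otherwise. By the Bowen--Ruelle theorem \cite{BR}, there is a probability measure $\mu$ on $\Lambda$ such that, for every continuous $g$,
\begin{equation}\label{BR}
\frac1t\int_0^tU_sg(x)\,ds\longrightarrow\mu(g)\qquad\text{for Lebesgue-almost every }x\in\OO.
\end{equation}

\begin{definition}
The attractor is \emph{summably mixing} if there are $\gamma>1$ and $k\in\mathbb N$ with the following property. For each compact subset of $\OO$ there is $C$ such that, for all smooth $\varrho$ supported in that subset and all $g\in C_b^\infty$,
\begin{equation}\label{mix}
\Big|\int\varrho\,(U_tg-\mu(g))\,dx\Big|\le C(1+t)^{-\gamma}\|\varrho\|_{C^k}\|g\|_{C^k},\qquad t\ge0.
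\end{equation}
\end{definition}

Equilibria are summably mixing and cycles are not. Chaotic examples are given in Section \ref{sec:disc}.

\section{Approximation and long-time error bounds}

\subsection{Approximation}
Let $a=\operatorname{Cov}H_0$ and $b_1=\E\,\partial_\eta H|_{\eta=0}-\frac12(\nabla b_0)b_0$. Consider
\begin{equation}\tag{SDE}\label{SDE}
dY_t=(b_0+\eta b_1)(Y_t)\,dt+\sqrt\eta\,a(Y_t)^{1/2}\,dW_t.
\end{equation}
For \eqref{ALT}, with $\Sigma_\theta,\Sigma_\omega$ the covariances of the sample gradients,
\[
b_1=-\tfrac12(\nabla b_0)b_0-\begin{pmatrix}(\nabla_\omega g_\theta)g_\omega\\0\end{pmatrix},
\qquad a=\frac1B\begin{pmatrix}\Sigma_\theta&0\\0&\Sigma_\omega\end{pmatrix}.
\]
Thus \eqref{SDE} is exactly the equation (ALT-SDE) of \cite{CaoGuo}. For \eqref{SML}, the second term of $b_1$ is absent, and $a$ also contains the cross-covariance of the two gradients.

Let $P$ be the transition operator of \eqref{chain} and $Q_t$ the semigroup of \eqref{SDE}. The generator of $Q_t$ is
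\[
L=X+\eta\A,\qquad X=b_0\cdot\nabla,\qquad \A=b_1\cdot\nabla+\tfrac12a\cdot\nabla^2.
\]
Our standing assumptions are as follows.
\begin{itemize}
\item[(A1)] $H(\cdot,\xi,\cdot)\in C_b^\infty(\R^d\times[0,1])$ for each $\xi$. This holds if the sample gradients are in $C_b^\infty$.
\item[(A2)] The matrix $a$ is uniformly positive definite.
\item[(A3)] $\Lambda$ is a hyperbolic attractor of $\varphi_t$.
\end{itemize}
The first two correspond to the smoothness and ellipticity conditions of \cite[Theorem 4.1]{CaoGuo}. For Theorem \ref{thm:main} they are needed only locally; see Section \ref{sec:disc}.

\subsection{Error bounds}
Let $x_0$ and $Y_0$ have the same law $m_0$, which does not depend on $\eta$ and is supported in a compact set $K\subset\OO$. We call $m_0$ \emph{regular} if it has a $C^\infty$ density or if $E^u=\{0\}$. Near an equilibrium or a cycle, every initialization is therefore regular. Put
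\[
\err_n(f)=\E f(x_n)-\E f(Y_{n\eta}).
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $f\in C_b^\infty$. There are $c,C,\eta_0>0$ such that the following hold for all $\eta\le\eta_0$ and $0\le n\le e^{c/\eta}$.
\begin{itemize}
\item[(a)] If $m_0$ is regular, then
\[
|\err_n(f)|\le C\eta^2\big(1+\min\{n\eta,\eta^{-1}\}\big).
\]
\item[(b)] If $m_0$ is regular and $\Lambda$ is summably mixing, then
\[
|\err_n(f)|\le C\eta^2.
\]
\item[(c)] For every $m_0$ we have $|\err_n(f)|\le C\sqrt\eta\log(1/\eta)$. For $n\ge\eta^{-3}$, statements (a) and (b) hold without regularity of $m_0$.
\end{itemize}
\end{theorem}

The next theorem shows that the mixing assumption in (b) cannot be dropped. A limit cycle has a smooth asymptotic phase $\psi:\OO\to\R/2\pi\mathbb Z$ \cite{Guck}. It satisfies $X\psi=\Omega$, where $2\pi/\Omega$ is the period. Write $\langle\cdot\rangle$ for the time average over the cycle, and define the skewness
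\[
\varsigma=\big\langle\E[((H_0-b_0)\cdot\nabla\psi)^3]\big\rangle.
\]
The \emph{reflected} sample losses $2\Phi-\Phi_i$ give the same $b_0$, $b_1$ and $a$, and hence the same SDE.

\begin{theorem}\label{thm:lower}
Consider \eqref{ALT} or \eqref{SML} under (A1)--(A3). Let $\Lambda$ be a limit cycle and let $x_0\in\OO$ be deterministic. If $\varsigma\ne0$, then for the original or for the reflected losses there are a complex-valued $f\in C_c^\infty$ and $c,t_0>0$ such that, for small $\eta$,
\[
|\err_n(f)|\ge c\,n\eta^3\qquad\text{whenever }t_0\le n\eta\le\eta^{-1}.
\]
The sample losses can always be modified so that $\varsigma\neq0$, while keeping $\Phi$ and (A1)--(A3).
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}
The error is a sum of one-step differences of size $\eta^3$, each involving derivatives of $Q_tf$. We construct seminorms in which these derivatives are bounded and decay. We then show that the same seminorms control expectations under the law of $x_n$.

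\subsubsection{Preliminary analysis}
Enlarge $K$ so that it is a compact, forward invariant neighborhood of $\Lambda$ in $\OO$.

\paragraph{Cones and good maps.}
Given a diffeomorphism $F$, a point $x$ and a subspace $E$, write $A=\nabla F(x)$ and $E'=AE$. Let $\Pi,\Pi',\Pi''$ be the orthogonal projections onto $E$, $E'$ and $E'+\R b_0(Fx)$. If $\Lambda$ is an equilibrium, put $\Pi''=0$ instead. Set $T=A^{-1}\Pi'$.

\begin{lemma}\label{lem:cones}
There are $\tau\ge1$, $\delta>0$, a bounded open set $V$ with $K\subset V\subset\bar V\subset\OO$, and a compact set $\mathcal C$ of pairs $(x,E)$ with $x\in\bar V$ and $\dim E=\dim E^u$, with the following properties.
\begin{enumerate}
\item The set $\mathcal C$ contains the graph of a smooth field $E_0$ on $\bar V$. Unless $\Lambda$ is an equilibrium, $b_0(x)\notin E$ for $(x,E)\in\mathcal C$.
\item Suppose $\|F-\varphi_s\|_{C^1(\bar V)}\le\delta$ for some $s\in[\tau,4\tau]$. Then $F(\bar V)\subset K$. For $(x,E)\in\mathcal C$ we have $(Fx,E')\in\mathcal C$ and
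\begin{equation}\label{cone}
\|T\|\le\tfrac14,\qquad\|(I-\Pi')A\|\,\|T\|\le\tfrac14,\qquad\|(I-\Pi'')A\|\le\tfrac14.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $E^u$ continuously to a neighborhood of $\Lambda$. Consider the subspaces within a small fixed angle of it; they contain a smooth field. By hyperbolicity there is $s_0$ such that, over $\Lambda$ and for $s\in[s_0,2s_0]$, the map $\nabla\varphi_s$ sends this cone into its interior and the three quantities in \eqref{cone} are less than $1/2$. By continuity this persists on the closure of a small trapping neighborhood $V_0$.

For $F=\varphi_s$, the three norms in \eqref{cone} are those of $(A|_E)^{-1}$ and of the maps induced by $A$ on quotient spaces, because $\nabla\varphi_s\,b_0=b_0\circ\varphi_s$. So the three quantities are submultiplicative in $s$ and tend to zero uniformly. Pull back $V_0$, the cones and the smooth field by $\varphi_{s_1}$, with $s_1$ so large that $K\subset V:=\varphi_{-s_1}(V_0)$. This changes the three quantities by bounded factors. Finally take $\tau$ large and then $\delta$ small.
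\end{proof}

A \emph{piece} of duration $s$ is one of the following diffeomorphisms: $\varphi_s$, the stochastic flow $\Psi_s$ of \eqref{SDE} \cite{Kunita}, or the $n$-step map of \eqref{chain} with $n\eta=s$. A diffeomorphism is \emph{good} if it is as in Lemma \ref{lem:cones}(2) and $\|F\|_{C^k(\bar V)}\le M_k$ for all $k\ge2$. The constants $M_k$ are chosen in the next lemma.

\begin{lemma}\label{lem:good}
Let $F$ be a composition of at most two independent pieces, of total duration $s\le4\tau$. Then
\begin{equation}\label{Lp}
\big(\E\|F-\varphi_s\|_{C^k(\bar V)}^p\big)^{1/p}\le C_k\sqrt{p\eta},\qquad2\le p\le1/\eta.
\end{equation}
For suitable $M_k$ and for $s\in[\tau,4\tau]$, the map $F$ is good with probability at least $1-Ce^{-c/\eta}$, and the maps $\varphi_s+y$ with $|y|\le\delta$ are good.
\end{lemma}
\begin{proof}
Fix $x\in\R^d$ and a multi-index $\alpha$. As a function of time, $\partial^\alpha(F-\varphi)(x)$ satisfies a linear integral equation with bounded coefficients. The forcing consists of differences of lower order, terms of order $\eta$, and a martingale. The Burkholder--Davis--Gundy inequality with constant $C\sqrt p$ bounds the Brownian martingale with a factor $C\sqrt{p\eta}$. For the chain, the $O(1/\eta)$ increments are $O(\eta)$, and Azuma's inequality gives the same factor. Gronwall's and H\"older's inequalities and induction on $|\alpha|$ give an $L^p$ bound $C\sqrt{p\eta}$, uniformly in $x$, as long as $p\eta$ stays bounded. Sobolev's inequality on a ball containing $\bar V$ gives \eqref{Lp}.

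Apply Markov's inequality with $p=c/\eta$ for $k=1$. For $k\ge2$, apply it with $p=1/\eta$ and $M_k=\sup_{s\le4\tau}\|\varphi_s\|_{C^k(\bar V)}+\delta+2^keC_k$. The $k$-th condition then fails with probability at most $2^{-k}e^{-1/\eta}$.
\end{proof}

Cut time into blocks with durations in $[\tau,4\tau]$. We obtain $c_0>0$ such that, for either process started in $V$,
\begin{equation}\label{stay}
\mathbb P(\text{the process is outside $K$ at time }t)\le Cte^{-c_0/\eta},\qquad t\ge\tau.
\end{equation}
By \eqref{Lp}, a process started in $K$ is in $V$ at any given time $t\le\tau$, except with probability $Ce^{-c/\eta}$.

\paragraph{Anisotropic seminorms.}
Let $G$ be a finite composition of good maps, possibly the identity. On $G(V)\subset V$, let $m$ be the image under $G$ of Lebesgue measure on $V$. Let $E$ be the image of the field $E_0$, with orthogonal projection $\Pi$. For a tensor field $w$, put $Dw[v]=\nabla w[\Pi v]$. Thus $D$ differentiates along $E$ only. For a good map $F$, primes denote the objects attached to $F\circ G$.

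\begin{lemma}\label{lem:transport}
The following hold with constants independent of $G$ and $F$.
\begin{enumerate}
\item Each $D^k\Pi$ is bounded. For $k\ge1$,
\begin{equation}\label{transport}
|D'^k(w\circ F^{-1})|\circ F\le4^{-k}|D^kw|+C_k\sum_{1\le i<k}|D^iw|.
\end{equation}
\item There is a vector field $h$, with each $D^kh$ bounded, such that every compactly supported vector field $Z$ tangent to $E$ satisfies
\begin{equation}\label{ibp}
\int Z\cdot\nabla g\,dm=-\int(\tr DZ+h\cdot Z)\,g\,dm.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Identify functions on $G(V)$ and $F(G(V))$ through $F$. Then $D'w=(Dw)T$, and $T$ is a smooth function of $(\Pi,A)$. Iterating gives \eqref{transport}, with a constant that involves only bounds on $D^i\Pi$ for $i<k$.

Write $\Pi'=\Gamma(\Pi,A)$. A tangent vector to the Grassmannian at $E$ is a linear map $S:E\to E^\perp$, and $\partial_\Pi\Gamma$ sends it to $(I-\Pi')AST$. Extend $\Gamma$ to nearby matrices by nearest-point projection onto the Grassmannian. By \eqref{cone}, $\|\partial_\Pi\Gamma\|\le1/4$ at the points that occur. Hence
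\[
\sup|D'^k\Pi'|\le\tfrac14\sup|D^k\Pi|+C,
\]
where $C$ involves only bounds on $D^i\Pi$ for $i<k$. Induction on $k$, and for each $k$ on the number of factors of $G$, proves (1).

For $Z$ tangent to $E$, the difference $\operatorname{div}_mZ-\tr DZ$ is linear over smooth functions. It therefore equals $h\cdot Z$ for a unique $h$ tangent to $E$, which gives \eqref{ibp}. Let $Z'=AZ$. Since $TA\Pi=\Pi$ and $(I-\Pi)DZ=(D\Pi)Z$, we have
\[
\tr D'Z'=\tr\big(((DA)Z)T\big)+\tr(TA\,DZ)=\tr DZ+l\cdot Z,
\]
where $l$ is a polynomial in $T,A,DA,D\Pi$. By (1), each $D^kl$ is bounded. As $\operatorname{div}_{m'}Z'=\operatorname{div}_mZ$, we get $h'=T^\top(h-l)$. The same induction now bounds $D^kh$.
\end{proof}

For a smooth tensor field $w$ of rank $j$, compactly supported in $G(V)$, put
\[
|w|_q=\sum_{k=0}^q\epsilon_*^k\int|D^kw|\,dm.
\]
By \eqref{cone}, \eqref{transport} and Leibniz's rule, we can fix $\epsilon_*=\epsilon_*(j,q)>0$ so small that, for all $G$ and all good $F$:
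\begin{itemize}
\item[(W1)] if $j=0$, passing to $w\circ F^{-1}$ preserves the term $k=0$ and at least halves the sum of the others;
\item[(W2)] if $j\ge1$, passing to $\big(((I-\Pi'')A)^{\otimes j}w\big)\circ F^{-1}$ at least halves the norm.
\end{itemize}
Different values of $\epsilon_*$ give equivalent norms. Define
\[
[g]_{j,q}=\sup_G\ \sup_{|w|_q\le1}\Big|\int w\cdot\nabla^jg\,dm\Big|,\qquad
\|g\|_{p,q}=\sum_{j=0}^p[g]_{j,q+j},\qquad\|g\|_p=\|g\|_{p,0}.
\]
Then $[g]_{j,q}\le\sup_V|\nabla^jg|$, with equality if $q=0$ or $E^u=\{0\}$. Also $[g]_{j,q+1}\le C[g]_{j,q}$. If $\mathcal D$ is a differential operator of order $k$ with smooth coefficients, then $[\mathcal Dg]_{j,q}\le C\sum_{i\le j+k}[g]_{i,q}$. The term $i=0$ is absent if $\mathcal D1=0$. We use these facts without comment. For good $F$, (W1), the chain rule and \eqref{transport} give
\begin{equation}\label{comp}
[g\circ F]_{0,q}\le[g]_{0,q},\qquad[g\circ F]_{j,q}\le C\sum_{i\le j}[g]_{i,q}.
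\end{equation}

\begin{lemma}\label{lem:LY}
For good $F$ and $j,q\ge1$,
\begin{equation}\label{LY}
[g\circ F]_{j,q}\le\tfrac12[g]_{j,q}+C[Xg]_{j-1,q}+C\sum_{i<j}[g]_{i,q-1}.
\end{equation}
Consequently, for all $p,q\ge0$ and $t\ge\tau$,
\begin{equation}\label{Ubound}
\|U_tg\|_{p,q}\le C\|g\|_{p,q}.
\end{equation}
\end{lemma}
\begin{proof}
Up to derivatives of $g$ of lower order, $w\cdot\nabla^j(g\circ F)$ equals $(A^{\otimes j}w)\cdot(\nabla^jg)\circ F$. Substitute $A=(I-\Pi'')A+\Pi''A$ and expand. By (W2), the term $((I-\Pi'')A)^{\otimes j}$ contributes at most $\frac12[g]_{j,q}$.

In every other term, one slot of the weight lies in $E'\oplus\R b_0$. Split that slot into its two components; the two projections have bounded $D'$-derivatives. For the $E'$ component, \eqref{ibp} moves one derivative from $g$ to the weight, which gives $C[g]_{j-1,q-1}$. For the $b_0$ component, use that $X\nabla^{j-1}g-\nabla^{j-1}Xg$ involves only derivatives of order less than $j$. This proves \eqref{LY}.

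We prove \eqref{Ubound} by induction on $p$, for all $q$. The case $p=0$ is \eqref{comp}. Write $t=ns$ with $s\in[\tau,2\tau]$. Since $X$ commutes with $U_t$, \eqref{LY} gives
\[
[U_{(i+1)s}g]_{p,q+p}\le\tfrac12[U_{is}g]_{p,q+p}+C\|U_{is}Xg\|_{p-1,q+1}+C\|U_{is}g\|_{p-1,q}.
\]
By induction the last two terms are at most $C\|g\|_{p,q}$. Iterate over $i<n$.
\end{proof}

\paragraph{Smoothing by the noise.}
From now on, functions may depend on $\eta$ and on other parameters. A family $g$ is \emph{tempered} if each $\|\nabla^jg\|_\infty$, $j\ge0$, is bounded by a power of $1/\eta$. It is \emph{$\eta$-smooth} if $\|\nabla^jg\|_\infty\le C_j\eta^{-j/2}$ for all $j\ge0$. We write $\alpha\preceq\beta$ for $\alpha\le\beta+O(\eta^\infty)$. Remainders are uniform over the family, and constants multiplying seminorms do not depend on the family. In the rest of the preliminary analysis all times are $O(\eta^{-3})$, so $O(\eta^\infty)$ remainders may be summed over the iterations.

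Let $g$ be tempered. By Lemma \ref{lem:good} and the Cauchy--Schwarz inequality, maps that are not good contribute $O(\eta^\infty)$ to the expectations below. Hence \eqref{comp} and \eqref{LY} hold with $\preceq$ when composition with $F$ is replaced by a product of at most two of the operators $U_s,Q_s,P^n$, of total duration in $[\tau,4\tau]$. By iteration, the first inequality in \eqref{comp} holds with $\preceq$ for any total duration at least $\tau$.

\begin{lemma}\label{lem:ell}
Let $g$ be tempered. For $s\in[\tau,4\tau]$ and $t\ge\tau$,
\begin{gather}
[Q_sg]_{j+1,q}\preceq C\eta^{-1/2}\sum_{i\le j}[g]_{i,q},\label{E1}\\
|\nabla^jQ_\tau g|^2\le C\eta^{-j}Q_\tau(g^2),\label{E2}\\
\sup_V|LQ_tg|\preceq C(\eta t)^{-1/2}\osc_Vg.\label{E3}
\end{gather}
The operators $Q_t$, $t\geq0$, preserve tempered and $\eta$-smooth families, uniformly in $t$. Moreover, for all $q$ and $N$ there is $C_*$ such that
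\begin{equation}\label{E4}
\sup_V|Q_tg|\le2[g]_{0,q}+O(\eta^N),\qquad t\ge C_*\log(1/\eta).
\end{equation}
\end{lemma}
\begin{proof}
The Bismut--Elworthy--Li formula \cite{EL} states that
\[
\nabla Q_sg(x)=\eta^{-1/2}\,\E\Big[g(\Psi_sx)\,\frac1s\int_0^s\big(a^{-1/2}(\Psi_rx)\nabla\Psi_r(x)\big)^\top dW_r\Big].
\]
The stochastic integral is smooth in $x$. As in Lemma \ref{lem:good}, its $C^k$ norms on balls of fixed radius have bounded moments. Differentiate $j$ times and use \eqref{comp} on the event that $\Psi_s$ is good. This gives \eqref{E1}. Using Cauchy--Schwarz instead gives, for fixed $s>0$,
\[
|\nabla^{j+1}Q_sg|^2\le C\eta^{-1}\sum_{i\le j}Q_s|\nabla^ig|^2.
\]
Iterating over $j$ intervals of length $\tau/j$ gives \eqref{E2}. The statement on families follows from \eqref{E2} for $t\ge\tau$. For $t\le\tau$ it follows from the moment bounds on the derivatives of $\Psi_t$.

Applying \eqref{E2} to $g$ minus a constant gives $|LQ_\tau g|^2\le C\eta^{-1}(Q_\tau(g^2)-(Q_\tau g)^2)$. For $0\le k<\lfloor t/\tau\rfloor$, write $LQ_t=Q_{k\tau}(LQ_\tau)Q_{t-(k+1)\tau}$. By Jensen's inequality,
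\[
|LQ_tg|^2\le C\eta^{-1}\Big(Q_{(k+1)\tau}\big[(Q_{t-(k+1)\tau}g)^2\big]-Q_{k\tau}\big[(Q_{t-k\tau}g)^2\big]\Big).
\]
The sum over $k$ telescopes, so $|LQ_tg|^2\le C(\eta t)^{-1}Q_t(g^2)$. Subtract a constant from $g$ and use \eqref{stay} to get \eqref{E3}.

For \eqref{E4}, let $x\in K$. Let $w$ be a smooth probability density rescaled to the ball of radius $r$ about $x$. If $r$ is a high enough power of $\eta$, then $Q_tg(x)=\int w\,Q_tg\,dy+O(\eta^N)$, because $Q_tg$ is tempered uniformly in $t$. By (W1), after $n$ good maps the norm of $w$ is at most $1+C2^{-n}r^{-q}$. This is at most $2$ once $n\ge C\log(1/\eta)$. So \eqref{E4} holds on $K$, and one more time step $\tau$ extends it to $V$.
\end{proof}

The proof of \eqref{Ubound} does not apply to $Q_t$, which does not commute with $X$. We use $L$ in its place. The difference $\eta\A$ costs one extra derivative, and \eqref{E1} absorbs this loss.

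\begin{lemma}\label{lem:reg}
Let $g$ be tempered and $p\ge0$. For $t=0$ and for $t\ge\tau$,
\begin{equation}\label{reg}
\|Q_tg\|_p\preceq C\sum_{i=0}^p\Big(\sup_V|L^ig|+e^{-ct}\|L^ig\|_{p-i}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The case $t=0$ is trivial, and the case $p=0$ follows from \eqref{stay}. Let $p\ge1$ and $s\in[\tau,2\tau]$. From $X=L-\eta\A$ and \eqref{E1},
\begin{equation}\label{XL}
[XQ_sg]_{p-1,p}\preceq C\|Q_sLg\|_{p-1}+C\sqrt\eta\,\|g\|_p.
\end{equation}
Put $g_n=Q_{ns}g$ and $\alpha_n=[g_n]_{p,p}$. Then $\alpha_0,\alpha_1\preceq C\|g\|_p$. For $n\ge1$ and small $\eta$, \eqref{LY} and \eqref{XL} give
\[
\alpha_{n+1}\preceq\tfrac12\alpha_n+\tfrac14\alpha_{n-1}+C\big(\|Q_{ns}Lg\|_{p-1}+\|g_n\|_{p-1}+\|g_{n-1}\|_{p-1}\big).
\]
Solutions of the homogeneous recursion decay exponentially. The case $p-1$, applied to $g$ and to $Lg$, bounds the last term by the right side of \eqref{reg} at $t=ns$. This proves the case $p$.
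\end{proof}

\paragraph{Mollification.}
We now transfer \eqref{BR} and \eqref{mix} to the anisotropic seminorms.

\begin{lemma}\label{lem:moll}
\begin{enumerate}
\item For every $\kappa>0$ there is $C_\kappa$ such that, for tempered $g$,
\[
\inf_{z\in\R}[Q_\tau g-z]_{0,1}\preceq\kappa\|g\|_1+C_\kappa[Xg]_{0,1}.
\]
\item Let $\Lambda$ be summably mixing and put $\gamma'=(1+\gamma)/2$. For every $j$ there is $p$ such that, for smooth $g$ and $t\ge3\tau$,
\[
\inf_{z\in\R}\|U_tg-z\|_{j,p+2}\le Ct^{-\gamma'}\|g\|_{j+p,2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,p-1$. Put
\[
S_\varepsilon g(x)=\int\nu(y)\,g(\varphi_\tau x+\varepsilon y)\,dy.
\]
For small $\varepsilon$ the maps $\varphi_\tau+r\varepsilon y$, $0\le r\le1$, are good. Taylor's formula and \eqref{comp} give $\|(U_\tau-S_\varepsilon)g\|_{j,q+p}\le C\varepsilon^p\|g\|_{j+p,q}$. Now
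\[
U_{t+2\tau}-S_\varepsilon U_tS_\varepsilon=(U_\tau-S_\varepsilon)U_{t+\tau}+S_\varepsilon U_t(U_\tau-S_\varepsilon).
\]
So \eqref{Ubound} yields
\begin{equation}\label{M}
\|(U_{t+2\tau}-S_\varepsilon U_tS_\varepsilon)g\|_{j,q+p}\le C\varepsilon^p\|g\|_{j+p,q},\qquad t\ge\tau.
\end{equation}
Let $\tilde g=\chi S_\varepsilon g$, where $\chi\in C_c^\infty(V)$ equals one on $K$. On $V$ we have $S_\varepsilon U_tS_\varepsilon g=S_\varepsilon U_t\tilde g$. Using derivatives of the rescaled kernel as weights, with $G$ the identity, we get
\begin{equation}\label{M2}
\|\tilde g\|_{C^k}\le C\varepsilon^{-k-q}[g]_{0,q}.
\end{equation}

(1) Take $p=1$ and $j=q=0$. Fix $\varepsilon$ so that the constant $C\varepsilon$ in \eqref{M} is at most $\kappa/2$. Let $\bar U=t_1^{-1}\int_\tau^{\tau+t_1}U_t\,dt$. Then
\[
\sup_V|S_\varepsilon\bar U\tilde g-\mu(\tilde g)|\le C\varepsilon^{-d}\|\bar U\tilde g-\mu(\tilde g)\|_{L^1(V)}.
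\]
By \eqref{BR}, dominated convergence and the Arzel\`a--Ascoli theorem, the right side tends to zero as $t_1\to\infty$, uniformly over bounded sets of $C^1$. By \eqref{M2} we can thus fix $t_1$ so that $[U_{2\tau}\bar Ug-\mu(\tilde g)]_{0,1}\le\kappa\|g\|_1$ for all $g$. Apply $Q_\tau$, and note that for $s\le t_1+3\tau$,
\[
[Q_\tau(U_sg-g)]_{0,1}\le\int_0^s[Q_\tau U_rXg]_{0,1}\,dr\preceq s[Xg]_{0,1}.
\]

(2) Apply \eqref{mix} with $\varrho$ a derivative of the rescaled kernel. With \eqref{M2}, this gives
\[
\|S_\varepsilon U_t\tilde g-\mu(\tilde g)\|_{C^j(V)}\le Ct^{-\gamma}\varepsilon^{-\beta}[g]_{0,2},\qquad\beta=d+j+2k+2.
\]
The exponent $\beta$ does not depend on $p$. Take $\varepsilon=ct^{-(\gamma-\gamma')/\beta}$ and $p\ge\beta\gamma'/(\gamma-\gamma')$, and use \eqref{M} with $q=2$.
\end{proof}

\paragraph{Decay of the semigroup.}
The next lemma needs only the ergodic property \eqref{BR}. Combined with \eqref{E3}, it shows that the SDE loses memory in time $O(1/\eta)$.

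\begin{lemma}\label{lem:key}
Let $g$ be tempered. For every $N$ there is $C_*$ such that, for $t\ge C_*\log(1/\eta)$,
\[
\osc_VQ_tg\le\tfrac14\osc_Vg+C\sup_V|Lg|+O(\eta^N).
\]
The constant $C$ does not depend on $N$.
\end{lemma}
\begin{proof}
Subtract a constant so that $\sup_V|g|\le\osc_Vg$, and put $\beta=\osc_Vg+\sup_V|Lg|$. Let $g'=Q_{t/2}g$. For large $C_*$, \eqref{reg} and \eqref{XL} give
\[
\|g'\|_1\le C\beta+O(\eta^N),\qquad[Xg']_{0,1}\le C\sup_V|Lg|+C\sqrt\eta\,\beta+O(\eta^N).
\]
Apply Lemma \ref{lem:moll}(1) to $g'$, and then \eqref{E4} to $Q_\tau g'-z$ over the remaining time. This gives
\[
\osc_VQ_tg\le C(\kappa+C_\kappa\sqrt\eta)\beta+CC_\kappa\sup_V|Lg|+O(\eta^N).
\]
Choose $\kappa$ small and then $\eta$ small.
\end{proof}

Put $u_t=Q_tf$ and $n_*=\lceil\eta^{-3}\rceil$. Fix $x_*\in K$ and put $\bar f=u_{2\eta^{-3}}(x_*)$. The family $(u_t)_{t\ge0}$ is $\eta$-smooth.

\begin{lemma}\label{lem:decay}
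For every $p$ and for $0\le t\le\eta^{-3}$,
\begin{equation}\label{D1}
\|u_t-\bar f\|_p+\|Lu_t\|_p\preceq Ce^{-c\eta t}.
\end{equation}
If $\Lambda$ is summably mixing, then for every $J$ there is $q\ge J$ such that
\begin{equation}\label{D2}
\eta\sum_{n\le2n_*}\ \sum_{j=1}^J[u_{n\eta}]_{j,q}\le C.
\end{equation}
\end{lemma}
\begin{proof}
Let $t_1=C_1/\eta$. Lemma \ref{lem:key}, applied to $Q_{t_1}g$, and \eqref{E3} give
\[
\osc_VQ_{2t_1}g\preceq\big(\tfrac14+CC_1^{-1/2}\big)\osc_Vg.
\]
Fix $C_1$ so that the factor is at most $1/2$. Each $L^if$ is bounded in $C_b^\infty$, so iteration gives $\osc_VQ_tL^if\preceq Ce^{-c\eta t}$.

Since $\bar f=(Q_{2\eta^{-3}-t}u_t)(x_*)$, it follows from \eqref{stay} that $\sup_V|u_t-\bar f|\preceq Ce^{-c\eta t}$. The same bound holds for $\sup_V|L^iu_t|$ with $i\ge1$. Indeed, for $t\le1/\eta$ use $|L^iu_t|\le\|L^if\|_\infty$. For $t>1/\eta$ apply \eqref{E3} to $L^iu_t=LQ_{t/2}(Q_{t/2}L^{i-1}f)$.

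For bounded $t$, all derivatives of $u_t$ are bounded, so \eqref{D1} holds. For $t\geq\tau$, \eqref{reg} applied to $L^if$ gives $\|L^iu_t\|_p\le C$. Now apply \eqref{reg} over time $t/2$ to $u_{t/2}-\bar f$ and to $Lu_{t/2}$. This proves \eqref{D1}.

For \eqref{D2}, take $p$ from Lemma \ref{lem:moll}(2) with $j=J$, and put $q=J+p+2$. Duhamel's formula reads
\[
u_t=U_tf+\eta\int_0^tU_{t-s}\A u_s\,ds.
\]
For $1\le j\le J$ we claim that $[U_r\A u_s]_{j,q}\preceq C(1+r)^{-\gamma'}e^{-c\eta s}$. For $r\ge3\tau$, this follows from Lemma \ref{lem:moll}(2) and \eqref{D1}, since $\|\A u_s\|_{J+p,2}\le C\|u_s-\bar f\|_{J+p+2}$. For $r<3\tau$ and $s\ge\tau$, write
\[
U_r\A u_s=(U_r\A U_{-r})\,U_rQ_\tau(u_{s-\tau}-\bar f).
\]
The first factor is a second-order operator with bounded smooth coefficients, so \eqref{comp} and \eqref{D1} apply. In the remaining case all derivatives are bounded. Therefore
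\[
[u_t]_{j,q}\preceq C(1+t)^{-\gamma'}+C\eta\int_0^t(1+t-s)^{-\gamma'}e^{-c\eta s}\,ds.
\]
Since $\gamma'>1$, summing over $t=n\eta$ gives \eqref{D2}.
\end{proof}

\paragraph{One-step difference.}

\begin{lemma}\label{lem:step}
For each $R\ge3$ there is an operator $\Delta_R=\sum_{j=1}^{2R}\eta^{\max\{j,3\}}c_j\cdot\nabla^j$, with $c_j$ bounded in $C_b^\infty$, such that for $\eta$-smooth $g$,
\[
\|(P-Q_\eta-\Delta_R)g\|_\infty=O(\eta^{R/2}).
\]
Moreover, $\eta^{-3/2}\Delta_R$ preserves $\eta$-smooth families.
\end{lemma}
\begin{proof}
The operator $\sqrt\eta L$ preserves $\eta$-smooth families. So Taylor's formula gives
\[
Pg=\sum_{j<R}\frac{\eta^j}{j!}\E[H^{\otimes j}]\cdot\nabla^jg+O(\eta^{R/2}),\qquad
Q_\eta g=\sum_{i<R}\frac{(\eta X+\eta^2\A)^i}{i!}g+O(\eta^{R/2}).
\]
In both sums the coefficient of $\nabla^j$ is $O(\eta^j)$. By the definitions of $a$ and $b_1$, both sums equal $I+\eta X+\eta^2(\A+\frac12X^2)$ up to coefficients of size $O(\eta^3)$. Let $\Delta_R$ be their difference. The last claim follows from $\max\{j,3\}-j/2\ge3/2$.
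\end{proof}

\paragraph{The law of the iterates.}
From a deterministic initial point, $x_n$ has a finitely supported law. Part (2) below shows that the seminorms still control it after a logarithmic time. Put
\[
\mathcal N_{k,q}(g)=\sum_{j\le k}\eta^{j/2}[g]_{j,q}.
\]

\begin{lemma}\label{lem:law}
Let $g$ be $\eta$-smooth and let $n\le2n_*$.
\begin{enumerate}
\item If $m_0$ is regular, then $|\E g(x_n)|\preceq C[g]_{0,q}$ for every $q$.
\item For every $N\in\mathbb N$ there is $k=k(N)$ with the following property. For every $q$ there is $C_*$ such that
\[
\sup_K|P^ng|\le C\mathcal N_{k,q}(g)+O(\eta^{N/4}),\qquad n\eta\ge C_*\log(1/\eta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $E^u=\{0\}$, then $[g]_{0,q}=\sup_V|g|$, and $x_n\in V$ except with probability $O(\eta^\infty)$. Otherwise use the density of $m_0$ as a weight. For $n\eta\ge\tau$, apply \eqref{comp}. For $n\eta<\tau$, condition on the minibatches. The $n$-step map and its inverse have bounded derivatives. By \eqref{Lp}, the map sends $K$ into $V$ except with probability $O(\eta^\infty)$. The image density is then a weight of bounded norm, with $G$ the identity.

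(2) We use induction on $N$, for all $\eta$-smooth families at once. The case $N=0$ is trivial. Let $l_0=\lceil\tau/\eta\rceil$ and $\tilde g=P^{l_0}g$, which is $\eta$-smooth. For every $k$ and all $s\ge0$,
\begin{equation}\label{N1}
\mathcal N_{k,q}(Q_s\tilde g)\preceq C\mathcal N_{k,q}(g).
\end{equation}
For $s\le(k+1)\tau$ this follows from boundedly many applications of \eqref{comp}. For larger $s$, start from $[Q_{s-k\tau}\tilde g]_{0,q}\preceq[g]_{0,q}$ and apply \eqref{E1} $k$ times.

Let $R=N+4$. The family $g_i=\eta^{-3/2}\Delta_RQ_{i\eta}\tilde g$ is $\eta$-smooth. By the form of $\Delta_R$ and \eqref{N1}, it satisfies $\mathcal N_{k,q}(g_i)\preceq C\mathcal N_{k+2R,q}(g)$. Choose $l$ so that $l\eta$ is a large multiple of $\log(1/\eta)$. Telescoping and Lemma \ref{lem:step} give
\[
P^ng=P^{n-l_0-l}Q_{l\eta}\tilde g+\eta^{3/2}\sum_{i<l}P^{n-l_0-1-i}g_i+O(l\eta^{R/2}).
\]
On $K$, the first term is at most $2[g]_{0,q}+O(\eta^{N+1})$ in absolute value, by \eqref{E4}. If $C_*$ is large enough, the induction hypothesis applies to each term of the sum. Since $l\eta^{3/2}\le\eta^{1/4}$, we obtain the case $N+1$ with $k(N+1)=k(N)+2R$.
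\end{proof}

\subsubsection{Remaining proof}
Let $\Delta=\Delta_{12}$ and $J=k(24)+24$. Take $q=J$ in general, and take $q$ from \eqref{D2} in the mixing case. For $n\le2n_*$, telescoping and Lemma \ref{lem:step} give
\begin{equation}\label{tele}
\err_n(f)=\sum_{i<n}\E\big[\Delta u_{(n-1-i)\eta}(x_i)\big]+O(\eta^3).
\end{equation}
Suppose that $m_0$ is regular or that $i\eta\ge C_*\log(1/\eta)$. By Lemma \ref{lem:law}, the $i$-th term is then bounded by
\[
C\eta^3\sum_{j=1}^J[u_{(n-1-i)\eta}]_{j,q}+O(\eta^6).
\]
By \eqref{D1}, these bounds sum to at most
\[
C\eta^3\sum_{i<n}e^{-c\eta^2i}+O(\eta^3)\le C\eta^2\big(1+\min\{n\eta,\eta^{-1}\}\big).
\]
In the mixing case they sum to $O(\eta^2)$, by \eqref{D2}. This proves (a) and (b) for $n\le2n_*$.

For general $m_0$ there remain $O(\eta^{-1}\log(1/\eta))$ initial terms in \eqref{tele}. Each is $O(\eta^{3/2})$, which gives the first bound in (c). If $n\ge n_*$, these terms are $O(\eta^\infty)$. Indeed, for $\eta^{-2}/2\le t\le\eta^{-3}$, \eqref{D1}, \eqref{E2} and \eqref{stay} show that $u_t-\bar f$ and its derivatives are $O(\eta^\infty)$ on $V$. This proves (c) for $n\le2n_*$. The estimates are uniform over initial points in $K$, so
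\begin{equation}\label{forget}
\sup_K|Q_{n_*\eta}f-\bar f|=O(\eta^\infty),\qquad
\sup_K|P^{n_*}f-\bar f|\le\begin{cases}C\eta&\text{in general},\\C\eta^2&\text{in the mixing case}.\end{cases}
\end{equation}

Finally, let $2n_*<n\le e^{c_0/(2\eta)}$. By \eqref{stay}, both processes are in $K$ at iteration $n-n_*$, except with probability $O(\eta^\infty)$. The Markov property and \eqref{forget} complete the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
For every smooth $v$ on $\OO$, the equation $Xg=\langle v\rangle-v$ has a smooth solution. To see this, write $v-\langle v\rangle=v_1\circ\psi+v_2$, where $v_1$ has mean zero on the circle and $v_2=0$ on $\Lambda$. The first part is handled by an antiderivative of $-v_1/\Omega$. For the second, take $\int_0^\infty U_tv_2\,dt$. The integrand decays exponentially on compact subsets of $\OO$. Its derivatives are bounded there by \eqref{Ubound}, so by interpolation they also decay exponentially.

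Let $P_+$ and $P_-$ be the transition operators for the original and the reflected losses. On a fixed function in $C_b^\infty$, each $\mathcal R\in\{P_+,P_-,Q_\eta\}$ has an expansion in differential operators,
\[
\mathcal R=I+\eta X+\eta^2\mathcal R_2+\eta^3\mathcal R_3+O(\eta^4).
\]
The operator $\mathcal R_2=\A+\frac12X^2$ is common to all three. For an integer $k$, put $\tilde{\mathcal R}_j=e^{-ik\psi}\mathcal R_je^{ik\psi}$. Choose constants $\lambda_2,\lambda_3$ and smooth functions $g_1,g_2$ with
\begin{align*}
Xg_1&=\lambda_2-\tilde{\mathcal R}_21,&\lambda_2&=\langle\tilde{\mathcal R}_21\rangle,\\
Xg_2&=\lambda_3-\tilde{\mathcal R}_31-(\tilde{\mathcal R}_2-\lambda_2)g_1,&\lambda_3&=\langle\tilde{\mathcal R}_31+(\tilde{\mathcal R}_2-\lambda_2)g_1\rangle.
\end{align*}
We use the same $g_1$ for all three operators. Let $f\in C_c^\infty(\OO)$ equal $e^{ik\psi}$ near $\bar V$. Put
\[
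\phi=f(1+\eta g_1+\eta^2g_2),\qquad\lambda=1+ik\Omega\eta+\lambda_2\eta^2+\lambda_3\eta^3.
\]
Then $\mathcal R\phi=\lambda\phi+O(\eta^4)$ on $V$, and $|\lambda|=1+O(\eta^2)$. For $n\le\eta^{-2}$, the number $|\lambda|^n$ is therefore bounded above and below, and
\begin{equation}\label{eig}
\mathcal R^n\phi(x_0)=\lambda^n\phi(x_0)+O(\eta^2).
\end{equation}

For $P_+$, the third-order part of $\mathcal R_3$ is $\frac16\E[H_0^{\otimes3}]\cdot\nabla^3$. Reflection replaces $H_0$ by $2b_0-H_0$. Thus $\lambda_3(P_+)-\lambda_3(P_-)$ is a polynomial in $k$ with leading term $(ik)^3\varsigma/3$. Fix $k$ at which it is nonzero. Then $\lambda_3(P)\ne\lambda_3(Q_\eta)$ for some $P\in\{P_+,P_-\}$. For this choice, $\lambda(P)/\lambda(Q_\eta)=1+z\eta^3+O(\eta^4)$ with $z\ne0$. Since $n\eta^3\le\eta$, \eqref{eig} gives
\[
|\err_n(f)+\eta\,\err_n(fg_1)|\ge cn\eta^3-C\eta^2.
\]
By Theorem \ref{thm:main}(a), $\err_n(fg_1)=O(\eta)$. The lower bound follows for $n\eta\ge t_0$ with $t_0$ large.

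It remains to treat $\varsigma=0$. Replace each $\Phi_i$ by the three losses $\Phi_i-\chi$, $\Phi_i-\chi$ and $\Phi_i+2\chi$, where $\chi\in C_c^\infty$. This preserves $\Phi$ and (A1)--(A3). Third cumulants add, so the new skewness is $2B^{-2}\langle p_x(\nabla\chi)\rangle$. Here
\[
p_x(v)=(v_\omega\cdot\nabla_\omega\psi)^3-(v_\theta\cdot\nabla_\theta\psi)^3\quad\text{for \eqref{ALT}},\qquad
p_x(v)=(v_\omega\cdot\nabla_\omega\psi-v_\theta\cdot\nabla_\theta\psi)^3\quad\text{for \eqref{SML}}.
\]
Both are nonzero cubic forms, since $\nabla\psi\ne0$. Along $\Lambda$, the gradient $\nabla\chi$ can be any smooth field with zero circulation. Choose $x\in\Lambda$ and $v$ with $p_x(v)\ne0$. Take $v$ times a nonnegative bump at $x$ of width $\varepsilon$ and height $\varepsilon^{-1/3}$. Cancel its circulation by subtracting an $O(\varepsilon^{2/3})$ multiple of $\nabla\psi$. The resulting skewness has a nonzero limit as $\varepsilon\to0$.\qed

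\begin{remark}
Dropping $b_1$ from \eqref{SDE} changes $\lambda_2$ by $-ik\langle b_1\cdot\nabla\psi\rangle$. If this average is nonzero, \eqref{eig} gives an error of order one after a number of iterations of order $\eta^{-2}$. On such a cycle, the drift correction of \cite{CaoGuo} is needed even for the uniform error to tend to zero.
\end{remark}

\section{The long-run behavior of GANs training}

\subsection{Infinite horizon and invariant measures}
We now compare the stationary laws of the training with that of the SDE. The dissipativity condition below is that of \cite[Theorem 4.1]{CaoGuo}, imposed on $b_0$. The second condition excludes other attractors.

\begin{theorem}\label{thm:long}
Assume (A1)--(A3) and the following:
\begin{enumerate}
\item there is $r>0$ such that $x\cdot b_0(x)\le-r|x|$ for all sufficiently large $|x|$;
\item the basin $\OO$ is dense in $\R^d$.
\end{enumerate}
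Then Theorem \ref{thm:main} holds for all $n\ge0$. For small $\eta$, both processes have invariant probability measures. Any such measures $\pi_\eta$ of \eqref{chain} and $\mu^*_\eta$ of \eqref{SDE} satisfy, for $f\in C_b^\infty$,
\[
|\pi_\eta(f)-\mu_\eta^*(f)|\le C\eta^2\log(1/\eta).
\]
If $\Lambda$ is summably mixing, the logarithm can be omitted.
\end{theorem}

\begin{proof}
\emph{Step 1: confinement.} Let $\mathcal V(x)=\exp(\alpha\sqrt{1+|x|^2}/\eta)$. One iteration changes $\sqrt{1+|x|^2}$ by at most $C\eta$. Outside a fixed ball, the mean change is at most $-r\eta/2$. For small fixed $\alpha>0$, Taylor's formula and a direct computation of $L\mathcal V$ give
\[
P\mathcal V\le(1-c)\mathcal V+e^{C/\eta},\qquad L\mathcal V\le-\mathcal V+e^{C/\eta}.
\]
Both processes are Feller, so invariant measures exist. Moreover, $\E\mathcal V\le e^{C/\eta}$ at all times, for a process started in $K$ or in an invariant measure. Hence there is a fixed ball $\mathbb B$ whose complement has probability at most $e^{-c_0/\eta}$ at each time.

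\emph{Step 2: return to $K$.} We use a change of measure as in \cite{FW}. Let $\kappa>0$ be small. By density, there is a finite subset of $\OO$ within distance $\kappa$ of every point of $\varphi_1(\mathbb B)$. For $x\in\mathbb B$, choose $|y|\le\kappa$ such that $\varphi_1x+y$ lies in this subset. The path $z(s)=\varphi_sx+sy$, $0\le s\le1$, solves $\dot z=b_0(z)+v(s)$ with $|v|\le C\kappa$.

For the SDE, add the drift $v(s)$ on $[0,1]$ by Girsanov's theorem. For the chain, reweight the law of $\xi_i$, for $i\eta<1$, by
\[
1+(H_0(x_i,\xi_i)-b_0(x_i))^\top a(x_i)^{-1}v(i\eta).
\]
This weight is positive for small $\kappa$, has mean one and variance $O(\kappa^2)$, and shifts the mean of $H_0$ by $v(i\eta)$. In both cases the relative entropy of the new law is at most $C\kappa^2/\eta$.

Under the new law, the process follows $z$ and then the flow, with probability tending to one uniformly in $x$. So there is $t_\kappa\ge1$ such that it is in $K$ at time $t_\kappa$ with probability at least $1/2$. (For the chain, times are rounded to multiples of $\eta$.) By the entropy inequality, this event has probability at least $\frac14e^{-2C\kappa^2/\eta}$ under the original law. Fix $\kappa$ so that this exceeds $e^{-c_0/(4\eta)}$ for small $\eta$.

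Let $t_*=e^{c_0/(2\eta)}$ and $t\ge t_*$. Divide $[t-t_*,t-\tau]$ into trials of length $t_\kappa$. Some trial starts outside $\mathbb B$ with probability at most $t_*e^{-c_0/\eta}$. All trials start in $\mathbb B$ and end outside $K$ with probability at most $\exp(-ce^{c_0/(4\eta)})$. After the first success, apply \eqref{stay}. Thus the process is outside $K$ at time $t$ with probability at most $Ce^{-c_0/(2\eta)}$.

This bound applies to invariant measures. For a start in $K$, it also holds for $\tau\le t\le t_*$, by \eqref{stay}. Now \eqref{forget} extends Theorem \ref{thm:main} to all $n$. It also gives $\mu_\eta^*(f)=\bar f+O(\eta^\infty)$, and $\pi_\eta(f)=\bar f+O(\eta^2)$ in the mixing case.

\emph{Step 3: invariant measures without mixing.} Put
\[
\Xi=\int_0^{n_*\eta}(u_t-\bar f)\,dt,\qquad\hat\Xi=\eta\sum_{n<n_*}(u_{n\eta}-\bar f).
\]
Both $\eta^2\Xi$ and $\eta^2\hat\Xi$ are $\eta$-smooth. By invariance and Lemma \ref{lem:step},
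\[
\pi_\eta(f)-\bar f=\sum_{n<n_*}\pi_\eta\big((P-Q_\eta)u_{n\eta}\big)+O(\eta^\infty)=\eta^{-1}\pi_\eta(P^{n_*}\Delta\hat\Xi)+O(\eta^3).
\]
Apply Lemma \ref{lem:law}(2) with $N=24$ to $\eta^2\Delta\hat\Xi$. By \eqref{D1}, $\|\Xi-\hat\Xi\|_J\le\eta\int_0^{n_*\eta}\|Lu_t\|_J\,dt\le C$. Therefore
\begin{equation}\label{stat}
|\pi_\eta(f)-\bar f|\le C\eta^2\Big(1+\inf_{z\in\R}\|\Xi-z\|_J\Big).
\end{equation}
Since $L\Xi=u_{n_*\eta}-f$, each $L^i\Xi$ with $i\ge1$ is uniformly bounded. Let $\ell=C_*\log(1/\eta)$ with $C_*$ large. By \eqref{D1},
\[
\|Q_\ell\Xi-\Xi\|_J\le\int_0^\ell\|u_{n_*\eta+s}-u_s\|_J\,ds\le C\ell.
\]
With Lemma \ref{lem:key}, this gives $\osc_V\Xi\le\frac14\osc_V\Xi+C\ell$, and so $\osc_V\Xi\le C\ell$. For $z=\Xi(x_*)$, \eqref{reg} now yields $\|Q_\ell(\Xi-z)\|_J\le C\ell$. Hence $\|\Xi-z\|_J\le C\ell$, and \eqref{stat} finishes the proof.
\end{proof}

\subsection{Discussions}\label{sec:disc}

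\paragraph{Local form of the assumptions.}
For Theorem \ref{thm:main} it suffices that $H$ be smooth and that $a$ be positive definite on $\OO$. If the SDE explodes, assign it any fixed value afterwards. To see this, take $\chi\in C_c^\infty(\OO;[0,1])$ equal to one near the enlarged set $K$. Replace $H$ by $\chi H+(1-\chi)\zeta$, where $\zeta$ is an independent vector of random signs. The new covariance is $\chi^2a+(1-\chi)^2I$, so (A1) and (A2) hold. The attractor and its mixing property are unchanged.

By \eqref{stay} and \eqref{Lp}, the modified processes stay close to $K$ at the first $e^{c/\eta}$ grid times, except with probability $O(\eta^\infty)$. The exponential martingale inequality controls the SDE between grid times. The modified and original processes therefore coincide with the same high probability. In particular, no global Lipschitz bound on the networks is needed.

\paragraph{Examples of attractors.}
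A stationary point with $\nabla^2_\theta\Phi$ positive definite and $\nabla_\omega^2\Phi$ negative definite is a hyperbolic attractor. For $\Phi=\theta\omega+\omega^2/2-\omega^4/12$, the descent--ascent flow is the van der Pol oscillator, whose limit cycle is a hyperbolic attractor. The next proposition shows that the chaotic case of Theorem \ref{thm:main}(b) also occurs in smooth zero-sum games.

\begin{proposition}
Every smooth transitive Anosov flow on a closed manifold is smoothly conjugate to the descent--ascent flow of some $\Phi\in C_c^\infty$ on a hyperbolic attractor. For the geodesic flow of a closed hyperbolic surface, the attractor can be taken summably mixing. The sample losses $\Phi\pm x^{(i)}$, where $x^{(i)}$ are the coordinates, satisfy (A1) and (A2).
\end{proposition}
\begin{proof}
Let the vector field $v$ generate the flow on $\mathcal M$. Since $v\neq0$, Thom's transversality theorem gives a function $\chi$ such that $v\chi,\dots,v^{\dim\mathcal M+1}\chi$ have no common zero. Then every forward orbit meets $\{v\chi<0\}$. Otherwise $\chi$ would be constant on the limit set of that orbit.

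Choose a one-form $\alpha$ with $\alpha(v)=1$, and a positive semidefinite symmetric tensor $\mathfrak h_0$ with kernel $\R v$. The tensor
\[
\mathfrak h=\alpha\otimes d\chi+d\chi\otimes\alpha-(v\chi)\,\alpha\otimes\alpha+\mathfrak h_0
\]
satisfies $\mathfrak h(v,\cdot)=d\chi$. It is positive definite on $\ker\alpha$, so it is nondegenerate where $\mathfrak h(v,v)=v\chi<0$. Write $\mathfrak h$ as a difference of two Riemannian metrics and apply Nash's isometric embedding theorem to each. This embeds $\mathcal M$ in $\R^{d_\theta}\times\R^{d_\omega}$ so that $\mathcal J=\operatorname{diag}(-I,I)$ induces $\mathfrak h$. Because $\mathfrak h(v,\cdot)=d\chi$, the function $\chi$ extends to $\Phi_0\in C_c^\infty$ with $\nabla\Phi_0=\mathcal Jv$ on $\mathcal M$.

Let $S(y)$ be the compression of $\mathcal J$ to the normal space at $y\in\mathcal M$. It is invertible where $\mathfrak h$ is nondegenerate. In a tubular neighborhood put $\Phi(y+n)=\Phi_0(y+n)-\frac\beta2\,n\cdot S(y)n$, and cut off away from $\mathcal M$. Then $b_0=\mathcal J\nabla\Phi$ equals $v$ on $\mathcal M$. The normal component $n$ of the linearized flow obeys
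\[
\tfrac{d}{dt}|n|^2\le C|n|^2-2\beta|Sn|^2,
\]
with $C$ independent of $\beta$. By compactness, the squared smallest singular value of $S$ has integral bounded below along all orbit segments of some fixed length. So the normal contraction rate tends to infinity with $\beta$, and $\mathcal M$ is a hyperbolic attractor for large $\beta$.

When the normal contraction is strong enough, the asymptotic phase is a $C^2$ submersion $p:\OO\to\mathcal M$, with $|\varphi_tx-\varphi_tp(x)|\le Ce^{-t}$ locally uniformly \cite{Fenichel,HPS}. The image of $\varrho\,dx$ under $p$ has a density with $C^1$ norm at most $C\|\varrho\|_{C^1}$. Thus \eqref{mix} follows from the exponential mixing of the geodesic flow for $C^1$ observables \cite{Dolgopyat,Liverani}.
\end{proof}

\paragraph{Limitations.}
We require more smoothness than the finite-horizon theorem of \cite{CaoGuo}, as well as nondegenerate noise and a hyperbolic attractor. We do not verify the last two conditions for particular network architectures, and the constants depend on the dimension. We do not claim that the first bound in Theorem \ref{thm:main}(c), or the logarithm in Theorem \ref{thm:long}, is optimal.

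\end{document}
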